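\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A block lower triangular iteration that is nearly optimal in the worst case for families of complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study how many real solves are needed for $s$ systems $(W+\sigma_jT)u_j=f_j$ with unrelated right-hand sides, each complex system being counted together with its conjugate. Here $W$ and $T$ are real symmetric positive semidefinite, $W+T$ is definite, and $\sigma_j\notin(-\infty,0]$. A step is one solve with a nonnegative combination of $W$ and $T$, followed by products of the result with $W$ and $T$; the answers are combinations of the computed vectors. For any shifts and any list of inner matrices, we determine the best worst-case residual, over all dimensions, up to a factor $54s^{7/2}$. The lower bound covers adaptive and randomized methods. The upper bound is attained by a block lower triangular iteration that stores $O(s)$ vectors. For the single matrix $W+iT$ the best factor per step is $\sqrt2-1$. For the $m$ harmonics $W+ikT$, $1\le k\le m$, the least number of steps giving accuracy $\eps$ is $(2.7222\ldots+o(1))\,m$ when $m\to\infty$, $\eps\to0$ and $\log(1/\eps)=o(m/\log m)$. Solving them separately takes order $m\log(1/\eps)$ steps.\\[-3mm]

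\noindent{\bf AMS subject classifications}: 65F10, 65F08, 65Y20, 30J10.\\

\noindent{\bf Keywords}: complex symmetric systems, block lower triangular, shifted systems, lower bounds, Blaschke products, time-periodic problems.

\section{Introduction}

Let $W,T\in\R^{n\times n}$ be symmetric positive semidefinite with $W+T$ positive definite, and consider
\begin{equation}\label{one}
(W+iT)u=f .
\end{equation}
Such systems often come in families. For instance, the equation $T\dot u+Wu=f(t)$ with $2\pi$-periodic forcing gives one system $(W+ikT)u_k=f_k$ for each harmonic $k$. We therefore treat the general problem
\begin{equation}\label{fam}
(W+\sigma_jT)u_j=f_j,\qquad \sigma_j\in\C\setminus(-\infty,0],\qquad j=1,\dots,s .
\end{equation}

Many methods reduce \eqref{one} to real positive definite systems. The MHSS method of Bai, Benzi and Chen \cite{BBC} solves with $\alpha I+W$ and $\alpha I+T$. Others work with the real form
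\[
\mathcal A=\begin{bmatrix}W&-T\\T&W\end{bmatrix}.
\]
The GSOR method \cite{SHE} makes two solves with $W$ per iteration. Its preconditioned variant PGSOR \cite{HES} and the square block preconditioner studied in \cite{ANA} can use $W+T$ instead, and PGSOR then reaches the factor $(\sqrt2-1)^2$ per two solves. Salkuyeh and Salimi Siahkalaei \cite{SS} proposed the block lower triangular (BLT) preconditioner
\[
\mathcal G_\alpha=\begin{bmatrix}W&0\\ \alpha I&W\end{bmatrix},
\]
whose subdiagonal block is tuned freely instead of being taken from a splitting of $\mathcal A$.

This freedom raises a general question. Any sequence of solves is a forward substitution in a large block lower triangular system. Once the diagonal blocks are fixed, how much can the best choice of all the other blocks achieve? One quantity cannot be tuned: $\det(\mathcal G_\alpha^{-1}\mathcal A)$ does not depend on $\alpha$. We show that a determinant of this kind limits every method, and that it is essentially the only limit.

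The results concern the worst case over all dimensions, in the model of Section \ref{Sec2}, and count only solves.
\begin{itemize}
\item For any list $P$ of inner matrices, the best relative residual lies between $r(P)/(2s)$ and $27s^{5/2}r(P)$, where $r(P)$ is the radius of an explicit lemniscate (Theorems \ref{upper} and \ref{radius}).
\item With one inner matrix, the least number of solves for accuracy $\eps\le1/e$ is given by a closed formula, up to rounding and a factor $1+O(\log(2s)/\log(1/\eps))$, uniformly in the shifts (Theorem \ref{count}).
\item For \eqref{one}, no method improves on the PGSOR factor. For $m$ harmonics, the optimal count is of order $m+\log m\log(1/\eps)$, and we find the sharp coefficient of $m$ when this term dominates and $\eps\to0$ (Theorem \ref{harm}). One hundred harmonics can be solved to accuracy $10^{-10}$ with $343$ real solves, while any solver that treats them separately needs $2700$.
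\end{itemize}

The closest earlier method is due to Osborn \cite{Os}, who extends a two-shift construction of Clark. He uses Lagrange interpolation to give all shifted systems a common residual, so that one Krylov sequence serves them all. This residual can be very large, and he reports breakdown in double precision with six or fewer shifts. We also use Lagrange interpolation, but only on vectors of length $s$. Soodhalter \cite{So} treats unrelated right-hand sides by block Krylov methods. Carrying several frequencies in one computation is familiar from time-domain Helmholtz solvers \cite{AGR}, and applying each solve to one combination of the right-hand sides is the idea of tangential rational Krylov methods \cite{DSZ}.

Lower bounds for randomized methods that solve one system by matrix--vector products are proved in \cite{DEM,CEMMU}, building on \cite{CDLLN}. We borrow from this literature the use of a random rotation. We know of no earlier matching bounds for \eqref{fam}, or for methods that choose their real inner matrices adaptively.

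Section \ref{Sec2} presents the iteration and its convergence, and Section \ref{Sec3} proves the lower bounds. Section \ref{Sec4} works out three examples, and Section \ref{Sec5} concludes.

\section{The new block lower triangular iteration}\label{Sec2}

We list each complex system in \eqref{fam} together with its conjugate. Thus there is an involution $j\mapsto j'$ with $\sigma_{j'}=\bar\sigma_j$ and $f_{j'}=\bar f_j$, and \eqref{one} has $s=2$. Put $c_j=e_j$ if $j=j'$, and $c_j=\bar c_{j'}=(e_j+ie_{j'})/\sqrt2$ if $j<j'$. These vectors are orthonormal in $\C^s$, and $f_j=Fc_j$ for a real $n\times s$ matrix $F$.

Let $H=W+T$, $G=T-W$ and
\[
A(\zeta)=(1+\zeta)^2W+(1-\zeta)^2T=(1+\zeta^2)H-2\zeta G .
\]
The function $\zeta(\sigma)=(1-\sqrt\sigma)/(1+\sqrt\sigma)$ maps $\C\setminus(-\infty,0]$ onto the unit disk $\D$. With $\zeta_j=\zeta(\sigma_j)$ we have $A(\zeta_j)=(1+\zeta_j)^2(W+\sigma_jT)$. Up to scaling, the nonnegative combinations of $W$ and $T$ are the matrices $A(\eta)$ with $\eta\in[-1,1]$.

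In one \emph{step}, a method chooses a \emph{pole} $\eta\in[-1,1]$ with $A(\eta)$ nonsingular and any $v\in\R^n$. It receives $y=A(\eta)^{-1}v$, $Wy$ and $Ty$. Its choices may depend measurably on $F$, on everything received so far, and on a random seed. After $N$ steps it returns vectors $u_j$ in the complex span of $y_1,\dots,y_N$. Write $\|X\|_*=\|H^{-1/2}X\|_F$. The method has \emph{accuracy} $\eps$ if, for every $n$ and every input $W,T,F$,
\begin{equation}\label{acc}
\max_j\|f_j-(W+\sigma_jT)u_j\|_*\le\eps\max_j\|f_j\|_*
\end{equation}
with probability at least $1/2$. Remark \ref{model} discusses these conventions.

For $z,\zeta\in\D$ let
\[
b_z(\zeta)=\frac{\zeta-z}{1-\bar z\zeta},\qquad \rho(\zeta,z)=|b_z(\zeta)|,\qquad g=-\log\rho ,
\]
and let $b_{\pm1}=\mp1$. Then $\rho$ is the pseudohyperbolic metric and $g$ is the Green function of $\D$. Write $x\oplus y=(x+y)/(1+xy)$. If $\varphi$ is analytic from $\D$ to the closed unit ball of $\C^k$, the Schwarz--Pick lemma \cite[Ch.~I]{Ga}, applied to the scalar projections of $\varphi$, gives
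\begin{equation}\label{SP}
\|\varphi(z)\|\le\|\varphi(z')\|\oplus\rho(z,z')\le\|\varphi(z')\|+\rho(z,z').
\end{equation}
For a list of poles $P=(\eta_1,\dots,\eta_N)$ define $B_P=\prod_\ell b_{\eta_\ell}$, $B_Z=\prod_jb_{\zeta_j}$ and
\begin{equation}\label{rad}
r(P)=\max\Big\{\min_j\rho(z,\zeta_j):\ z\in\D,\ |B_Z(z)|\le\tfrac12|B_P(z)|\Big\}.
\end{equation}

The iteration uses poles $\eta_\ell\in(-1,1)$ and unit vectors $w_\ell\in\R^s$, called \emph{directions}. They define the Blaschke--Potapov product \cite{Po}
\[
\Theta=\Theta_N\cdots\Theta_1,\qquad \Theta_\ell(\zeta)=I+(b_{\eta_\ell}(\zeta)-1)w_\ell w_\ell^T .
\]
Each factor is symmetric, unitary for $|\zeta|=1$ and contractive in $\D$, and $\Theta_\ell(1/\zeta)=\Theta_\ell(\zeta)^{-1}$. We also need the row vectors
\[
\alpha_\ell(\zeta)=\frac{w_\ell^T\Theta_{\ell-1}\cdots\Theta_1}{1-\eta_\ell\zeta},\qquad
\beta_\ell(\zeta)=\frac{w_\ell^T\Theta_{\ell+1}\cdots\Theta_N}{1-\eta_\ell\zeta}.
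\]

\medskip
\noindent{\bf The tangential BLT iteration}: Set $X_0=F$ and $Y_0=0$. For $\ell=1,\dots,N$, with $\eta=\eta_\ell$, $p=X_{\ell-1}w_\ell$ and $q=Y_{\ell-1}w_\ell$, compute
\begin{equation}\label{it}
\begin{cases}
A(\eta)y_\ell=(1-\eta^2)(p-\eta Hq),\\
q^+=y_\ell-\eta q,\qquad p^+=2Gy_\ell-\eta p-H(q+\eta q^+),\\
X_\ell=X_{\ell-1}+(p^+-p)w_\ell^T,\qquad Y_\ell=Y_{\ell-1}+(q^+-q)w_\ell^T .
\end{cases}
\end{equation}
Return $u_j=(1+\zeta_j)^2U(\zeta_j)c_j$, where
\[
U(\zeta)=\sum_{\ell=1}^Ny_\ell\Big(\alpha_\ell(\zeta)+\frac{\beta_\ell(\zeta)-\beta_\ell(0)}{\zeta}\,\Theta(\zeta)\Big).
\]

\medskip
The columns of $Y_\ell$ are combinations of $y_1,\dots,y_\ell$, so $HY_\ell$ needs no further products and \eqref{it} is a method with $N$ steps. It is a forward substitution with diagonal blocks $A(\eta_\ell)$. The outputs can be accumulated along the way, so $O(s)$ vectors of length $n$ are stored.

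\begin{lem}\label{res}
Suppose that the solve in \eqref{it} leaves the residual $d_\ell=(1-\eta^2)(p-\eta Hq)-A(\eta)y_\ell$, and put $\Delta=\sum_\ell\|d_\ell\|_*/(1-|\eta_\ell|)$. Then
\[
\|f_j-(W+\sigma_jT)u_j\|_*\le3\|F\|_*\,\|\Theta(\zeta_j)c_j\|+4\Delta .
\]
With exact solves, the iteration has accuracy $3\sqrt s\,\max_j\|\Theta(\zeta_j)c_j\|$.
\end{lem}
\begin{proof}
We have
\[
(1-\eta\zeta)(p-\zeta Hq)=(\zeta-\eta)(p^+-\zeta Hq^+)+A(\zeta)y_\ell+d_\ell ,
\]
because both sides have the same coefficients of $\zeta^2$ and $\zeta$ and agree at $\zeta=\eta$. For $h_\ell(\zeta)=X_\ell-\zeta HY_\ell$ this gives
\begin{align*}
h_{\ell-1}(\zeta)&=h_\ell(\zeta)\Theta_\ell(\zeta)+\frac{(A(\zeta)y_\ell+d_\ell)w_\ell^T}{1-\eta_\ell\zeta},\\
h_{\ell-1}(1/\zeta)\Theta_\ell(\zeta)&=h_\ell(1/\zeta)+\frac{(\zeta^{-1}A(\zeta)y_\ell+\zeta d_\ell)w_\ell^T}{1-\eta_\ell\zeta}.
\end{align*}
The second identity is the first at $1/\zeta$, multiplied by $\Theta_\ell(\zeta)$. Iterating both, we obtain
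\begin{align}
F&=h_N(\zeta)\Theta+\sum_\ell(A(\zeta)y_\ell+d_\ell)\alpha_\ell,\label{fw}\\
F\Theta^T&=h_N(1/\zeta)+\sum_\ell(\zeta^{-1}A(\zeta)y_\ell+\zeta d_\ell)\beta_\ell .\label{bw}
\end{align}
Since $Y_\ell=Y_{\ell-1}\Theta_\ell(0)+y_\ell w_\ell^T$, we have $Y_N=\sum_\ell y_\ell\beta_\ell(0)$. With $R=X_N-GY_N$,
\begin{equation}\label{sym}
h_N(\zeta)+h_N(1/\zeta)=2R-\zeta^{-1}A(\zeta)Y_N .
\end{equation}
Eliminating $h_N$ from \eqref{fw}--\eqref{sym} yields
\begin{equation}\label{key}
F-A(\zeta)U(\zeta)=\Big(2R-F\Theta^T+\zeta\sum_\ell d_\ell\beta_\ell\Big)\Theta+\sum_\ell d_\ell\alpha_\ell ,
\end{equation}
which extends to $\zeta=0$ by continuity.

To bound $R$, let $x$ run through a real $H$-orthonormal basis of eigenvectors, $Gx=\cos\theta\,Hx$. For $\xi=e^{\pm i\theta}$ we have $x^TA(\xi)=0$. As $\Theta(\xi)$ is unitary, \eqref{fw} gives
\[
\|x^Th_N(\xi)\|\le\|x^TF\|+\sum_\ell\frac{|x^Td_\ell|}{1-|\eta_\ell|}.
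\]
By \eqref{sym} the same bound holds for $\|x^TR\|$. Since $\|X\|_*^2=\sum_x\|x^TX\|^2$, it follows that $\|R\|_*\le\|F\|_*+\Delta$. Applying \eqref{key} at $\zeta_j$ to $c_j$ now bounds the residual by $(3\|F\|_*+3\Delta)\|\Theta(\zeta_j)c_j\|+\Delta$. The last assertion follows from $\|F\|_*^2=\sum_j\|f_j\|_*^2$.
\end{proof}

The directions are produced by a tangential form of Schur's algorithm.

\begin{lem}\label{dir}
Let $z_1,\dots,z_s\in\D$ be distinct and let $a_1,\dots,a_s\in\C^s$ be orthonormal, with the set of pairs $(z_k,a_k)$ closed under conjugation. Let the poles lie in $(-1,1)$ and differ from the $z_k$. Put $\mu_k=\prod_{l\ne k}\rho(z_k,z_l)$. Then there are real directions such that
\[
\max_j\|\Theta(z_j)a_j\|\le\Xi:=\Big(\sum_k|B_P(z_k)|^2/\mu_k^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
The function
\[
\phi_0(\zeta)=\sum_kB_P(z_k)\,a_k\prod_{l\ne k}\frac{b_{z_l}(\zeta)}{b_{z_l}(z_k)}
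\]
is analytic on $\overline\D$, real on $(-1,1)$, and of norm $\Xi$ on the unit circle. Given $\phi_{\ell-1}$ with these three properties, choose a real unit vector $w_\ell$ with $\phi_{\ell-1}(\eta_\ell)\in\R w_\ell$. Then $\Theta_\ell\phi_{\ell-1}$ vanishes at $\eta_\ell$, so $\phi_\ell=\Theta_\ell\phi_{\ell-1}/b_{\eta_\ell}$ has the same properties. Finally, $\Theta\phi_0=B_P\phi_N$ and $\phi_0(z_j)=B_P(z_j)a_j$. Hence $\Theta(z_j)a_j=\phi_N(z_j)$, which has norm at most $\Xi$ by the maximum principle.
\end{proof}

The choice $z_k=\zeta_k$, $a_k=c_k$ fails when shifts cluster or coincide. In general we interpolate at the points where $B_Z/B_P$ takes a suitable real value.

\begin{thm}\label{upper}
For every family \eqref{fam} and every list $P$ of poles in $(-1,1)$ there are real directions, independent of $n$, $W$, $T$ and $F$, for which the tangential BLT iteration with exact solves has accuracy $27s^{5/2}r(P)$.
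\end{thm}
\begin{proof}
Put $r=r(P)$. By Lemma \ref{res} it suffices to find directions with
\begin{equation}\label{goal}
\|\Theta(\zeta_j)c_j\|\le9s^2r,\qquad j=1,\dots,s .
\end{equation}
We may assume that no pole equals a $\zeta_j$. Indeed, the sets in \eqref{rad} lie in the fixed compact set $\{|B_Z|\le1/2\}$, so $r(P)$ is upper semicontinuous in $P$. Thus we can perturb the poles and pass to a convergent subsequence of directions. We may also assume $r\le1/2$, since otherwise \eqref{goal} is trivial.

Let $\psi=B_Z/B_P$ and $\Omega=\{z\in\D:|\psi(z)|<1/2\}$. This set is symmetric about the real axis and is covered by the $s$ disks $\rho(\cdot,\zeta_j)\le r$. Hence each component $\Omega_\nu$ has $\rho$-diameter at most $2sr$. The function $\psi$ maps $\Omega_\nu$ properly onto the disk $|t|<1/2$, and its degree $s_\nu$ is the number of indices $j$ with $\zeta_j\in\Omega_\nu$. Each boundary component of $\Omega_\nu$ covers the circle $|t|=1/2$, so the connectivity $k_\nu$ is at most $s_\nu$. By the Riemann--Hurwitz formula, $\Omega_\nu$ contains $s_\nu+k_\nu-2\le2s_\nu-2$ critical points of $\psi$.

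Thus $\psi|_\Omega$ has fewer than $2s$ critical values. The disk $|t|<1/2$ contains $2s$ disjoint open disks of radius $1/(4s)$ with real centers, and one of them, centered at $t_0$, contains no critical value. On it $\psi|_\Omega$ has $s$ analytic inverse branches $\chi_k$ with disjoint images. Let $z_k=\chi_k(t_0)$. The functions $|\chi_k'|^2/(1-|\chi_k|^2)^2=\sum_{l\ge0}(l+1)|\chi_k'\chi_k^l|^2$ are subharmonic, so
\begin{equation}\label{area}
\frac{\pi}{16s^2}\sum_k\frac{|\chi_k'(t_0)|^2}{(1-|z_k|^2)^2}\le\int_\Omega\frac{dx\,dy}{(1-|z|^2)^2}\le\frac{s\pi r^2}{1-r^2}.
\end{equation}
Write $B_Z-t_0B_P=Q\prod_kb_{z_k}$. The function $Q$ is analytic on $\overline\D$ and $|Q|\le3/2$. Differentiating at $z_k$ gives
\[
|B_P(z_k)\psi'(z_k)|=\frac{|Q(z_k)|\,\mu_k}{1-|z_k|^2}.
\]
Since $\chi_k'(t_0)=1/\psi'(z_k)$, it follows from \eqref{area} that $\Xi\le6s^{3/2}r/\sqrt{1-r^2}\le7s^{3/2}r$.

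The points $z_k$ are distinct, differ from the poles, and form a set closed under conjugation. Exactly $s_\nu$ of them lie in $\Omega_\nu$. To these we assign an orthonormal basis $(a_k)$ of $\mathcal C_\nu=\operatorname{span}\{c_j:\zeta_j\in\Omega_\nu\}$. Two distinct conjugate components receive conjugate bases. If $\Omega_\nu$ is its own conjugate, then $\mathcal C_\nu$ has a real orthonormal basis. In that case each real $z_k$ receives one basis vector, and each conjugate pair receives $(e\pm ie')/\sqrt2$, formed from two basis vectors $e,e'$.

The spaces $\mathcal C_\nu$ are mutually orthogonal, so Lemma \ref{dir} applies. If $\zeta_j$ and $z_k$ lie in the same component, \eqref{SP} gives $\|\Theta(\zeta_j)a_k\|\le\Xi+2sr\le9s^{3/2}r$. The unit vector $c_j$ is a combination of these $a_k$, and \eqref{goal} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}\rm
The numbers $1/\mu_k$ can be exponentially large in $s$, but the iterates remain moderate. With exact solves, the proof of Lemma \ref{res} gives $x^Th_\ell(\xi)=x^TF(\Theta_\ell\cdots\Theta_1)(\xi)^{-1}$. Take the divided difference at $\xi$ and $\bar\xi$, using continuity when $\xi=\pm1$. With $\Lambda=\sum_l2/(1-|\eta_l|)$ this yields
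\[
\|HY_\ell\|_*\le\Lambda\|F\|_*,\qquad \|X_\ell\|_*\le(1+\Lambda)\|F\|_* .
\]
So the growth responsible for the breakdown in \cite{Os} does not occur here. Computing the directions may need extended precision, but this work does not involve $n$. Each step also costs $O(sn)$ operations for vector updates, which our counts do not include.
\end{remark}

\section{Lower bounds and optimality}\label{Sec3}

Let $\langle\varphi\rangle_M$ denote the mean of $\varphi$ over the $2M$ roots of $\xi^{2M}=-1$, which we call nodes.

\begin{lem}\label{disc}
Let $k\in\mathbb N$, $z\in\D$ and $0<\gamma<1$. For all large $M$, every rational function $\varphi$ of degree at most $k$, with no pole in $\D$ or at a node, satisfies $\langle|\varphi|^2\rangle_M\ge\gamma(1-|z|^2)|\varphi(z)|^2$.
\end{lem}
\begin{proof}
Otherwise there are counterexamples $\varphi_M=p_M/q_M$ for arbitrarily large $M$. Normalize them so that $\varphi_M(z)=1$, $q_M(0)=1$ and $q_M$ has no zero in $\D$. Then $|q_M|\le2^k$ on $\overline\D$, so $\langle|p_M|^2\rangle_M\le4^k$. For $2M>k$ this mean is the sum of the squared moduli of the coefficients of $p_M$. Along a subsequence, therefore, $p_M\to p$ and $q_M\to q$. By Hurwitz's theorem $q$ has no zero in $\D$, so $\varphi=p/q$ satisfies $\varphi(z)=1$.

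The step functions on the circle that take the value of $|\varphi_M|^2$ at the nearest node converge almost everywhere to $|\varphi|^2$. By Fatou's lemma, the mean of $|\varphi|^2$ over the circle is at most $\gamma(1-|z|^2)$. In particular $\varphi$ has no pole on the circle. Cauchy's formula and the Cauchy--Schwarz inequality then show that this mean is at least $1-|z|^2$, a contradiction.
\end{proof}

\begin{thm}\label{det}
Suppose that a method with $N$ steps has accuracy $\eps<1$, at least on the inputs with $W,T$ positive definite and $W+T=I$. Then for every $\delta\in(\eps,1)$ it has a run whose list of poles $P$ satisfies
\begin{equation}\label{had}
|B_P(z)|\le\prod_{j=1}^s\big(\rho(z,\zeta_j)\oplus\delta\big)\qquad\text{for all }z\in\D .
\end{equation}
\end{thm}
\begin{proof}
\emph{The input.} Choose $\gamma\in(0,1)$ with $\eps^2\le\gamma^3\delta^2$. Put
\[
k_a(\zeta)=\frac{\sqrt{1-|\zeta_a|^2}}{1-\bar\zeta_a\zeta}\quad(a\le s),\qquad k_a=1\quad(s<a\le s+N),
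\]
and define $\omega_a>0$ on $[-1,1]$ by $2\omega_a(\cos\theta)^2=|k_a(e^{i\theta})|^2+|k_a(e^{-i\theta})|^2$. Let $\lambda_1,\dots,\lambda_M$ be the real parts of the nodes, $n=Mn_0$ and $D=\diag(\lambda_\nu)\otimes I_{n_0}$. For $a\le s$ let $x_a=M^{-1/2}\mathbf 1\otimes e_a$. Draw an orthogonal matrix $O$ from the Haar measure and set
\[
H=I,\qquad G=O^TDO,\qquad f_j=O^T\omega_j(D)[x_1,\dots,x_s]c_j .
\]
Then $W=(I-G)/2$ and $T=(I+G)/2$ are positive definite, $f_{j'}=\bar f_j$, and $\|f_j\|^2=\langle|k_j|^2\rangle_M\to1$ as $M\to\infty$. Fix $M$ so large that $\|f_j\|^2\le1/\gamma$ and Lemma \ref{disc} holds at every $\zeta_j$. The degree bound needed below depends only on $s$ and $N$.

\emph{New vectors behave like random vectors.} Let $\mathcal H_0$ be the column space of $F$. The vector $v_t$ chosen at step $t$ lies in $\mathcal H_{t-1}+\R f_{s+t}$ for a unit vector $f_{s+t}\perp\mathcal H_{t-1}$ determined by what the method has seen. Put $x_{s+t}=Of_{s+t}$ and $\mathcal H_t=\mathcal H_{t-1}+\operatorname{span}\{f_{s+t},y_t,Gy_t\}$.

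Condition on the random seed, on the vectors spanning $\mathcal H_t$, and on their images under $O$. We claim that $O$ is then uniformly distributed among the orthogonal matrices with these images. This is clear for $t=0$. Step $t$ can be simulated by first revealing $Of_{s+t}$, which determines $Ov_t$, $Oy_t$ and $OGy_t$, and then revealing the preimages of the last two vectors. Each time, $O$ or $O^T$ is evaluated at a vector already determined. Invariance of the Haar measure therefore gives the claim by induction.

Consequently, given the past, $x_{s+t}$ is uniform on the unit sphere of a subspace of codimension at most $s+3N$. Let $\Pi_\nu$ be the spectral projector of $D$ for $\lambda_\nu$. For $a<s+t$, the quantities $x_{s+t}^T\Pi_\nu x_a$ and $x_{s+t}^T\Pi_\nu x_{s+t}-1/M$ have second moments $O(1/n_0)$. For large $n_0$, the matrix $\Gamma=[x_1,\dots,x_{s+N}]$ therefore satisfies
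\begin{equation}\label{gram}
\Gamma^T\Pi_\nu\Gamma\succeq(\gamma/M)I,\qquad\nu=1,\dots,M,
\end{equation}
with probability greater than $1/2$. Fix a run in which both \eqref{acc} and \eqref{gram} hold.

\emph{The run is a triangular system.} The vector $A(\eta_t)y_t=v_t$ is a combination of $f_1,\dots,f_{s+N}$ and of $y_\ell,Gy_\ell$ with $\ell<t$. Hence $y_t=\sum_aS_{ta}(G)f_a$, where $S(\lambda)=\mathcal T(\lambda)^{-1}J_1$. Here $J_1$ is constant, and $\mathcal T$ is a lower triangular matrix, affine in $\lambda$, with diagonal entries $1+\eta_t^2-2\eta_t\lambda$. The outputs are combinations of the $y_t$, so the residuals are $r_j=\sum_aE_{ja}(G)f_a$, where, for a constant matrix $J_2$,
\[
E(\lambda)=[\,I_s\ \ 0\,]-\diag(1+\zeta_j^2-2\zeta_j\lambda)\,J_2\,\mathcal T(\lambda)^{-1}J_1 .
\]
Substitute $\lambda=(\zeta+1/\zeta)/2$. Then $\widetilde{\mathcal T}=\zeta\mathcal T$ is a lower triangular polynomial matrix with diagonal entries $(\zeta-\eta_t)(1-\eta_t\zeta)$, and
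\begin{equation}\label{E}
E=[\,I_s\ \ 0\,]-\diag\big((\zeta-\zeta_j)(1-\zeta_j\zeta)\big)\,J_2\,\widetilde{\mathcal T}^{-1}J_1 .
\end{equation}

Let $K=\diag(k_a)$. We construct $\Psi=\Psi_1\cdots\Psi_N$ so that $\widetilde{\mathcal T}^{-1}J_1K\Psi$ is analytic in $\D$. Suppose that the first $t-1$ rows of $\widetilde{\mathcal T}^{-1}J_1K\Psi_1\cdots\Psi_{t-1}$ are analytic there. By forward substitution, row $t$ equals $\varphi(\zeta)/(\zeta-\eta_t)$ with $\varphi$ analytic in $\D$. If $|\eta_t|=1$, take $\Psi_t=I$. Otherwise choose a unit vector $w\in\C^{s+N}$ with $\varphi(\eta_t)\in\C w^*$, and take $\Psi_t=I+(b_{\eta_t}-1)ww^*$. This removes the pole in row $t$ and keeps the earlier rows analytic. The product $\Psi$ is unitary on the circle and contractive in $\D$, and $|\det\Psi|=|B_P|$.

\emph{The determinant.} Let $\Phi_j$ be row $j$ of $EK\Psi$. Its entries are rational, of degree bounded in terms of $s$ and $N$, with no poles in $\overline\D\setminus\{\pm1\}$. By \eqref{E}, $\Phi_j(\zeta_j)=k_j(\zeta_j)\,e_j^T\Psi(\zeta_j)$. Using \eqref{gram}, the orthonormality of the $c_j$, the definition of $\omega_a$ and Lemma \ref{disc}, we get
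\[
\frac{\eps^2}{\gamma}\ge\|r_j\|^2\ge\frac\gamma M\sum_{\nu,a}|E_{ja}(\lambda_\nu)|^2\omega_a(\lambda_\nu)^2=\gamma\big\langle\|\Phi_j\|^2\big\rangle_M\ge\gamma^2\|e_j^T\Psi(\zeta_j)\|^2 .
\]
Thus $\|e_j^T\Psi(\zeta_j)\|\le\delta$. By \eqref{SP}, row $j\le s$ of $\Psi(z)$ has norm at most $\rho(z,\zeta_j)\oplus\delta$. The other rows have norm at most $1$, and Hadamard's inequality gives \eqref{had}.
\end{proof}

\begin{thm}\label{radius}
If a method has accuracy $\eps$, then $\eps\ge\inf_Pr(P)/(2s)$, where $P$ ranges over the lists of poles that it can use. In particular, for a prescribed list $P$ in $(-1,1)$, the best possible accuracy lies between $r(P)/(2s)$ and $27s^{5/2}r(P)$.
\end{thm}
\begin{proof}
We may assume $\eps<1$. Take $\delta\in(\eps,1)$ and $P$ from Theorem \ref{det}. If $r=r(P)>0$, let $z$ attain the maximum in \eqref{rad}. Then
\[
0<2|B_Z(z)|\le|B_P(z)|\le|B_Z(z)|\,(1+\delta/r)^s ,
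\]
so $\delta\ge r\log2/s\ge r/(2s)$. Let $\delta$ decrease to $\eps$, and use Theorem \ref{upper} for the upper bound.
\end{proof}

When only one matrix is factorized, the number of steps has a closed form. Write $g_L=\min(g,L)$, so that $g_L(z,z)=L$.

\begin{thm}\label{count}
Fix $\eta\in(-1,1)$, let $L=\log(1/\eps)\ge1$, and put
\[
N_*(L)=\max_j\frac{\sum_{k=1}^sg_L(\zeta_j,\zeta_k)}{g_L(\zeta_j,\eta)} .
\]
The least number $N$ of steps with the pole $\eta$ that gives accuracy $\eps$ satisfies
\[
\Big(1-\frac2L\Big)N_*(L)\le N\le\Big\lceil\Big(1+\frac{6+3\log s}{L}\Big)N_*(L)\Big\rceil .
\]
\end{thm}
\begin{proof}
For $K>\log2$ let $\vartheta=1-(\log2)/K$. On $x\ge0$ the function
\[
-\log(e^{-x}\oplus e^{-K})=\log\cosh\frac{K+x}2-\log\cosh\frac{K-x}2
\]
is increasing and concave, vanishes at $0$, and is at least $\vartheta K$ at $K$. Hence it is at least $\vartheta\min(x,K)$. By \eqref{SP} applied to $b_w$, it follows that
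\begin{equation}\label{har}
g_K(z',w)\ge\vartheta\,g_K(z,w)\qquad\text{whenever }\rho(z,z')\le e^{-K}.
\end{equation}

For the lower bound take $\log 2<K<L$ and $\delta=e^{-K}$. Fix $j$. Choose $z$ with $\rho(z,\zeta_j)=\delta$ on a geodesic from $\eta$ through $\zeta_j$, beyond $\zeta_j$. Then $g(z,\eta)\le g_K(\zeta_j,\eta)$, so \eqref{had} and \eqref{har} give
\[
Ng_K(\zeta_j,\eta)\ge\vartheta\sum_kg_K(z,\zeta_k)\ge\vartheta^2\sum_kg_K(\zeta_j,\zeta_k).
\]
Letting $K\to L$ proves the lower bound.

For the upper bound take $K=L+\log(27s^{5/2})$ and $N\ge\vartheta^{-2}N_*(K)$. Let $\mathcal U=\{z\in\D:\min_j\rho(z,\zeta_j)>e^{-K}\}$. At a point $z\in\D\cap\partial\mathcal U$ we have $\rho(z,\zeta_j)=e^{-K}$ for some $j$, and \eqref{har} gives
\[
\sum_kg(z,\zeta_k)=\sum_kg_K(z,\zeta_k)\le\vartheta^{-1}\sum_kg_K(\zeta_j,\zeta_k)\le\vartheta Ng_K(\zeta_j,\eta)\le Ng(z,\eta).
\]
So $|B_P/B_Z|\le1$ on $\partial\mathcal U$, and hence in $\mathcal U$. Therefore $r(P)\le e^{-K}$, and Theorem \ref{upper} gives accuracy $\eps$. Finally, $N_*(K)\le(K/L)N_*(L)$, and $K\ge4$ implies $K\vartheta^{-2}\le K+2\le L+6+3\log s$.
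\end{proof}

Thus system $k$ adds $g_L(\zeta_j,\zeta_k)$ to the logarithmic accuracy that must be reached for system $j$. This charge is small for well separated shifts and is the full amount $L$ for equal ones. The case $H=I$, $\eta=0$ gives the number of products with a symmetric matrix $G$, $\|G\|_2\le1$, needed for shifted systems with unrelated right-hand sides.

\begin{remark}\label{model}\rm
The inputs in Theorem \ref{det} have $W+T=I$. The theorem therefore also covers solves with $\alpha I+W$ and $\alpha I+T$, as in MHSS, and a product of $W$ or $T$ with an arbitrary real vector is a step with pole $0$. Krylov acceleration is covered because inner products and linear combinations are free. Outputs outside the span of the $y_\ell$ can be brought into it by $s$ more steps with pole $0$. For such methods \eqref{had} holds with $|z|^s|B_P(z)|$ on the left.
\end{remark}

\section{Examples}\label{Sec4}

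Write $\rho[\sigma,\sigma']=\rho(\zeta(\sigma),\zeta(\sigma'))$ and $g[\sigma,\sigma']=-\log\rho[\sigma,\sigma']$. Then $\rho[\sigma,\sigma']=|\sqrt\sigma-\sqrt{\sigma'}|/|\sqrt\sigma+\overline{\sqrt{\sigma'}}|$. For $t,k,\sigma>0$ this gives
\begin{gather}
g[\pm it,\sigma]=\artanh\frac{\sqrt{2t\sigma}}{t+\sigma}\le\log(1+\sqrt2),\label{gp}\\
\rho[it,ik]=\frac{|\sqrt t-\sqrt k|}{\sqrt{t+k}},\qquad \rho[it,-ik]=\frac{\sqrt{t+k}}{\sqrt t+\sqrt k}.\label{gs}
\end{gather}

\begin{example}\label{Ex1}\rm
Consider \eqref{one}, with all poles allowed. Apply \eqref{had} at $z=\zeta(i)$ and use \eqref{gp}. Every method with $N$ steps and accuracy $\eps$ satisfies
\[
\eps\ge(\sqrt2-1)^N ,
\]
and the same argument applies to $W+ikT$ for any $k>0$. Conversely, use the pole $0$ at every step. Lemmas \ref{res} and \ref{dir}, with $\mu_1=\mu_2=1/\sqrt2$, give accuracy $6\sqrt2(\sqrt2-1)^N$ for \eqref{one}. Hence the PGSOR factor of \cite{HES} is optimal for this class. Further parameters, further real factorizations and randomization cannot improve it.
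\end{example}

\begin{example}\rm
Consider \eqref{one} with $W$ definite and $0\preceq T\preceq\kappa W$, and allow solves with $W$ only, as the GSOR and BLT preconditioners do. The matrices $W'=W-T/\kappa$ and $T'=T/\kappa$ are semidefinite, $W'+T'=W$, and $W+iT=W'+(1+i\kappa)T'$. By Theorem \ref{count} with $\eta=0$, the optimal asymptotic factor per real solve is
\[
|\zeta(1+i\kappa)|=1-\sqrt{2/\kappa}+O(1/\kappa),\qquad\kappa\to\infty .
\]
This is the Chebyshev factor for shifted Hermitian matrices (see \cite{Fr}), obtained with one real solve per step. No choice of $\alpha$ or of the Krylov method makes the BLT preconditioner faster in the worst case. The optimal GSOR iteration \cite{SHE} has the larger factor $1-1/\kappa+O(\kappa^{-2})$ per solve.
\end{example}

\begin{example}\rm
Consider the $m$ harmonics $(W+ikT)u_k=f_k$, $k=1,\dots,m$, so that $s=2m$. Let $N(m,\eps)$ be the least number of steps giving accuracy $\eps$, with all poles allowed. Let $a_*=0.8335\ldots$ be the positive root of $a\artanh a=1$, and put
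\[
c_*=\frac{2}{a_*\log(1+\sqrt2)}=2.7222\ldots .
\]
\end{example}

\begin{thm}\label{harm}
For $m\ge2$ and $0<\eps\le1/2$,
\begin{equation}\label{hb}
N(m,\eps)\le\lceil c_*m\rceil+\lceil\log_{100}m\rceil\Big\lceil\frac{\log(9m/\eps)}{0.43}\Big\rceil ,
\end{equation}
and $N(m,\eps)$ lies between two absolute constant multiples of $m+\log m\log(1/\eps)$. If $m\to\infty$ and $\eps\to0$ with $\log(1/\eps)=o(m/\log m)$, then $N(m,\eps)/m\to c_*$.
\end{thm}
\begin{proof}
For $0\le a\le1$ put
\[
V(a)=\int_0^1\log\frac{a+\sqrt t}{|a-\sqrt t|}\,dt=2a+2(1-a^2)\artanh a ,
\]
with $V(1)=2$. Then $V'(a)=4(1-a\artanh a)$ and $V(a_*)=2/a_*$. We first show that
\begin{equation}\label{V}
V(a)\le c_*\artanh\frac{\sqrt2\,aa_*}{a^2+a_*^2},\qquad0\le a\le1 .
\end{equation}
The right side minus the left side vanishes at $0$ and at $a_*$. Its derivative is
\[
(a_*^2-a^2)\Big[\frac{\sqrt2\,a_*c_*}{a^4+a_*^4}-4\sum_{l\ge1}\frac1{2l-1}\,\frac{a_*^{2l}-a^{2l}}{a_*^2-a^2}\Big].
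\]
The bracket decreases with $a$. It is negative at $a_*$, where its first term is less than $3.4$ and the series is at least $1$. So the difference increases on $[a_*,1]$. On $(0,a_*)$ its derivative can change sign only from positive to negative. This proves \eqref{V}.

Apply Lemma \ref{dir} with $z_j=\zeta_j$ and $a_j=c_j$. Let $\mu_k$ be the product belonging to the shift $ik$, which equals that for $-ik$. By \eqref{gs},
\[
\log\frac1{\sqrt2\,\mu_k}=\sum_{l\ne k}\log\frac{\sqrt k+\sqrt l}{|\sqrt k-\sqrt l|}\le mV\big(\sqrt{k/m}\big)\le c_*m\,g[ik,a_*^2m].
\]
The first inequality holds because the summand increases for $l<k$ and decreases for $l>k$. The second follows from \eqref{V} and \eqref{gp}. Let $P$ consist of $\lceil c_*m\rceil$ copies of $\zeta(a_*^2m)$ and a further list $P'$. Lemmas \ref{res} and \ref{dir} then give accuracy
\[
6\sqrt2\,m\,\max_k|B_{P'}(\zeta(ik))| .
\]
Every $k\le m$ is within a factor $10$ of one of the first $\lceil\log_{100}m\rceil$ numbers $\sigma=10,10^3,10^5,\dots$. For that $\sigma$ we have $g[ik,\sigma]\ge\artanh(\sqrt{20}/11)>0.43$. Using each of these poles $\lceil\log(9m/\eps)/0.43\rceil$ times proves \eqref{hb}. Since $\log^2m=O(m)$, the right side of \eqref{hb} is $O(m+\log m\log(1/\eps))$.

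For the lower bounds, \eqref{had} and \eqref{gp} give, for all $t>0$,
\begin{equation}\label{lb}
N\log(1+\sqrt2)\ge-\log|B_P(\zeta(it))|\ge-\sum_{k=1}^m\sum_\pm\log\big(\rho[it,\pm ik]\oplus\delta\big).
\end{equation}
Take $\delta=\sqrt\eps$. For $m/2\le k\le m$ we have $\rho[im,ik]\le1/4$, so the choice $t=m$ shows that $N$ is at least a constant times $m$. Next, sum the second inequality in \eqref{lb} over $t=1,2,4,\ldots\le m$. Each right side is at least $\log(1/\delta)$. By \eqref{gp}, $g[it,\sigma]=O(\min(t/\sigma,\sigma/t)^{1/2})$, so each pole contributes a bounded amount to the sum of the left sides. Hence $N$ is also at least a constant times $\log m\log(1/\eps)$.

Finally, fix $\delta\in(0,1)$ and take $t=a_*^2m$ in \eqref{lb}. Divided by $m$, the right side is a Riemann sum of a continuous function. By \eqref{gs} and monotone convergence, its limit tends to $V(a_*)$ as $\delta\to0$. Thus, as $m\to\infty$ and $\eps\to0$,
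\[
\liminf\frac{N(m,\eps)}m\ge\frac{V(a_*)}{\log(1+\sqrt2)}=c_* .
\]
Together with \eqref{hb}, this proves the last assertion.
\end{proof}

\begin{remark}\rm
For $m=100$ and $\eps=10^{-10}$, the bound \eqref{hb} is $273+70=343$ real solves, using two Cholesky factorizations. By Example \ref{Ex1}, a solver with this accuracy for a single harmonic needs at least $27$ solves. For comparison with $c_*$, applying a two-by-two block triangular preconditioner just once to each harmonic already costs $2m$ solves. The constant $c_*$ is unchanged if arbitrary outputs are allowed, because the extra factor $|z|^s$ in Remark \ref{model} is $e^{-O(\sqrt m)}$ at $z=\zeta(ia_*^2m)$.
\end{remark}

\section{Conclusion}\label{Sec5}

For semidefinite $W$ and $T$, the worst-case accuracy obtainable for \eqref{fam} from a given list of real solves is determined, up to a factor polynomial in $s$, by the determinant of the associated block triangular system. The tangential BLT iteration attains this accuracy. For one complex symmetric system, the known factor $\sqrt2-1$ per solve cannot be improved. For many harmonics, solving the systems together reduces the cost to about $2.72$ real solves each, in the range of accuracies stated in Theorem \ref{harm}.

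These results count solves, and the figures quoted are proved bounds. We have not measured running times, which will also depend on the $O(sn)$ vector work per step. The sharp dependence on $s$ in Theorem \ref{radius} remains open.

\end{document}
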